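\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\eps}{\varepsilon}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Counting the Peaks of the Fisher-Rao Karcher Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many peaks the Karcher mean of functional data has under the
Fisher-Rao elastic distance. For a signal observed under random warping,
scaling and vertical translation, the mean is known to have exactly the peaks
of the signal. We show that arbitrarily small, smooth additive noise can
destroy this property. If the signal has a shoulder and the noise is a Gaussian
process truncated to a small $C^3$ ball, then each observation has at most one
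extra peak, but the number of peaks in the mean of $n$ observations has exact
order $n^{5/7}$. The $k$th deepest of the extra dips has depth of order
$k^{-17/5}$, uniformly in $n$. Without truncation, and for every smooth signal,
all local minimizers of the sample cost have at least order $n^{1/3}$ peaks,
and a population mean must be nowhere monotone. In particular, no continuously
differentiable function is a population mean. The sharp rates come from an
exact reduction of the Karcher mean to a partition problem.
\end{abstract}

\section{Introduction}

Functional data are usually registered so that their average will display the
features they have in common. Peaks that occur at different times are blurred
by a cross-sectional mean, and time warping restores them. The peaks of the
aligned mean are then read as findings about the population. It is therefore
important to know how they are related to the peaks of the individual
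functions.

Consider the analysis of the Berkeley growth data by Srivastava, Wu, Kurtek,
Klassen and Marron \cite{swkkm}. They align growth rates to a Karcher mean
under the Fisher-Rao metric, and interpret the peaks of the result as growth
spurts, including small ones before puberty. A small spurt may be a true local
maximum for one child and only a {\it shoulder}, a momentary levelling off, for
another. One expects the mean to show such a feature once or not at all. We
will see that it shows the feature many times, and that the number of copies
grows as a power of the sample size. This paper has two goals:

\begin{enumerate}
\item {\bf Structure of the Karcher Mean} (Section 3): We identify the turning
points of the mean of piecewise monotone functions. For functions that are
close to a common shape and may carry one small extra dip, we reduce the mean
exactly to an optimization over partitions of the sample.

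\item {\bf Number of Peaks Under Smooth Noise} (Section 4): The model
$f_i=c_i(g\circ\gamma_i)+e_i$ is posed in \cite{swkkm} with random functions
$e_i$, and is solved there for constant $e_i$. We take the $e_i$ to be smooth
and count the peaks of the mean. Table \ref{tab:summary} summarizes the
answers.
\end{enumerate}

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Noise $e_i$ & Signal $g$ & Peaks of sample mean & Source\\
\hline
constant & arbitrary & those of $g$ & \cite{swkkm}\\
small, truncated Gaussian & nondegenerate & as many as $g$ & Theorem \ref{th:shoulder}(a)\\
small, truncated Gaussian & near one shoulder & exact order $n^{5/7}$ & Theorem \ref{th:shoulder}(b)\\
Gaussian, any size & arbitrary in $C^3$ & at least order $n^{1/3}$ & Theorem \ref{th:gauss}\\
\hline
\end{tabular}
\caption{Peaks of the Karcher mean of $n$ observations.}\label{tab:summary}
\end{center}
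\end{table}

\subsection{Past Results}

Theorem 1 of \cite{swkkm} shows that, for constant $e_i$, the Karcher mean is a
multiple of the orbit of $g$. For additive noise there are two kinds of earlier
results. Devilliers et al.\ \cite{datp} prove that Fr\'echet means in quotients
of Hilbert spaces are generally biased, but a bias measured in distance does
not determine the number of peaks. Closest to our question, Kim, Dasgupta and
Srivastava \cite{kds} observe in experiments that elastic alignment of noisy
functions produces spurious peaks, and they propose a procedure for discarding
them. We know of no earlier result on the growth of their number with $n$, or
showing that a single feature of the data splits into unboundedly many.

Recently, Chabassier et al.\ \cite{cojs} have used the population elastic mean
as a shape-preserving summary. Their theory assumes that registrations to the
mean are attained by bi-Lipschitz warpings. We will see that this assumption
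fails under smooth Gaussian noise with full support.

We use the description of orbits due to Lahiri, Robinson and Klassen \cite{lrk}
and Bruveris \cite{bruveris}. The matching formula in Lemma \ref{lem:match} is
essentially known from \cite{lrk} and from Steyer, St\"ocker and Greven
\cite{ssg}. For dynamic time warping, Jain and Schultz \cite{js} bound the
length needed for a mean in terms of the lengths of the data; the elementary
upper bound in Theorem \ref{th:structure} is an analogue.

\subsection{Proposed Approach}

The mean cannot ignore any dip of any observation. Inserting a dip of depth $b$
into the template costs $b$, but it improves the fit to a previously unmatched
dip by a multiple of $\sqrt b$. On the other hand, moving a dip by a distance
$w$, so that it can share a dip of the template with other observations, costs
a multiple of $w^2$. Shallow dips cannot afford to move far, and so they form
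many separate groups.

A rough calculation predicts the exponent. Near a shoulder, a fraction $v$ of
the observations have a dip of depth about $v^{3/2}$. Suppose that these form
$K$ groups. Merging two neighboring groups gains about $(v/K)^2v^{3/2}$ and
costs about $(v/K)K^{-2}$, so that $K\approx v^{-5/2}$. This continues down to
the scale at which the groups are singletons, where $K\approx nv$ and hence
$K\approx n^{5/7}$. The proofs below do not rely on this calculation. Their
main step is to show that a dip of an observation is never spread over several
dips of the mean.

\section{Function Representation and Matching}

\subsection{Words and Templates}

We follow the notation of \cite{swkkm}. An absolutely continuous $f$ on $[0,1]$
has the square-root velocity function (SRVF)
$q=\mathrm{sign}(\dot f)|\dot f|^{1/2}\in\ltwo$. The group $\Gamma$ of
increasing diffeomorphisms acts isometrically by
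$(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. The closure of the orbit of $q$
is $[q]$, the set of these closures is ${\cal S}$, and the elastic distance is
$d([q_1],[q_2])=\inf_\gamma\|q_1-(q_2,\gamma)\|$. This distance does not depend
on the representatives. Two functions define the same point of ${\cal S}$ if
and only if their constant-speed parametrizations agree up to an additive
constant; see \cite{lrk} and \cite[Section 5]{bruveris}.

We call a nonconstant $f$ {\it piecewise monotone} if it consists of finitely
many monotone {\it pieces}, alternately rising and falling. Its orbit is
determined by its {\it word} $(s_1a_1,\dots,s_ma_m)$, the list of increments
over the pieces, where $a_k>0$ and the signs $s_k$ alternate. The $m-1$
{\it turning points} between pieces are peaks or valleys, and $N(f)$ denotes
the number of peaks.

A candidate for the mean will be called a {\it template}. We always
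parametrize it at unit speed, so that its SRVF is a measurable function
$\mu:[0,T]\to\{+1,-1\}$, where $T=\|\mu\|^2$ is its total variation. The
{\it rise} and the {\it fall} of an interval are the measures of its
intersections with $\{\mu=1\}$ and $\{\mu=-1\}$. We will modify templates by
inserting or deleting a set of measure $b$. Deleting a set has the same effect
on the orbit as putting $\mu=0$ on it, so either operation moves $[\mu]$ by at
most $\sqrt b$.

\subsection{Elastic Distance as a Matching Problem}

Write $d([q],[\mu])^2=\|q\|^2+T-2\rho(f,\mu)$, so that $\rho$ is the supremum of
the inner products between the two orbits.

\begin{definition}
A matching of the word $(s_1a_1,\dots,s_ma_m)$ to a template is a sequence
$0=t_0\le t_1\le\dots\le t_m=T$. The point $t_k$ is the image of the $k$th
turning point. The $k$th piece has the interval $I_k=[t_{k-1},t_k]$ and the
matched mass $M_k=|\{t\in I_k:\mu(t)=s_k\}|$.
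\end{definition}

\begin{lemma}\label{lem:match}
For piecewise monotone $f$, $\rho(f,\mu)$ is the maximum of
$\sum_k\sqrt{a_kM_k}$ over all matchings.
\end{lemma}

In three consecutive pieces $(+\theta a,-\eps,+(1-\theta)a)$ we call the middle
one a {\it dip} of {\it depth} $\eps$ at {\it position} $\theta$. The next
lemma says that a shallow dip is matched close to its own position.

\begin{lemma}\label{lem:near}
Suppose that, in an optimal matching, these three pieces together occupy an
interval with rise $X>0$. Suppose that the interval of the dip begins after
rise $xX$, ends after rise $yX$, and has fall $M$. Then
$$(\theta-w)^4\le \frac{4\eps M}{aX}\qquad\mbox{for all } w\in[x,y].$$
\end{lemma}
All lemmas are proved in the appendix.

\section{Karcher Mean and Its Peaks}

A {\it Karcher mean} of $f_1,\dots,f_n$ is a global minimizer on ${\cal S}$ of
$\sum_i d([\mu],[q_i])^2$, and a {\it local Karcher mean} is a local minimizer.
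We never assume uniqueness. By Lemma \ref{lem:match}, finding a Karcher mean of
piecewise monotone functions amounts to maximizing
\begin{equation}\label{eq:J}
J=\frac2n\sum_\pi\sqrt{a_\pi M_\pi}-T
\end{equation}
over the template and the $n$ matchings. Here $\pi$ runs over all pieces of all
the functions. We write $J(\mu)$ for the value at $\mu$ with optimal matchings.

\subsection{Turning Points of the Mean}

\begin{theorem}\label{th:structure}
Let $f_1,\dots,f_n$ be piecewise monotone and not all monotone. Then a Karcher
mean exists. Let $\mu$ be any local Karcher mean, with any optimal matchings.
Then every $M_\pi$ is positive, the template is piecewise monotone, and its
peaks and valleys are exactly the images of the peaks and valleys,
respectively, of the $f_i$. In particular,
$\max_iN(f_i)\le N(\mu)\le\sum_iN(f_i)$.
\end{theorem}
{\bf Proof:} The images of the turning points cut $[0,T]$ into cells. The value
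of $J$ depends only on the order of these images and on the rise and fall of
each cell. There are finitely many orders. For each of them $J$ is a continuous
function of finitely many nonnegative variables, and it tends to $-\infty$ as
$T\to\infty$. So the maximum is attained.

Now let $\mu$ be a local Karcher mean. If $M_\pi=0$, insert into $I_\pi$ a
stretch of length $b$ and sign $s_\pi$. No matched mass decreases, so $J$
increases by at least $\frac2n\sqrt{a_\pi b}-b$, which is positive for small
$b$. Hence $M_\pi>0$. In particular, the turning points of any one function
have distinct images in $(0,T)$.

Put $\lambda_\pi=\sqrt{a_\pi/M_\pi}$. For a cell of positive length and a sign
$s$, let $\Lambda_s=\frac1n\sum\lambda_\pi$, summed over the pieces of sign $s$
whose intervals contain the cell. Inserting a stretch of sign $s$ and length
$b$ into the cell changes $J$ by $(\Lambda_s-1)b+o(b)$. If the cell contains
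mass of sign $s$, we may also delete some, and so
\begin{equation}\label{eq:stat}
\Lambda_s=1\quad\mbox{on every cell that contains mass of sign } s.
\end{equation}

Suppose that a piece $\pi$ of $f_i$, of sign $s$, begins at $t>0$, and consider
the cell that ends at $t$. Insert a stretch of sign $s$ at $t$. For $f_i$
assign it to $\pi$, and for every other function assign it to the piece that
covers the cell. Since $f_i$ does not contribute to $\Lambda_s$ on this cell,
local optimality gives $\Lambda_s+\lambda_\pi/n\le1$. By Eqn.~\ref{eq:stat},
the whole cell has sign $-s$. The same argument, applied to the piece of $f_i$
that ends at $t$, shows that the cell beginning at $t$ has sign $s$. Thus $t$
is a turning point of the template, of the same kind as in $f_i$. Every cell
has such a point as an endpoint, so the template is monotone on every cell.
$\Box$\\

The optimally aligned SRVF of $f_i$ equals $\lambda_\pi\mu$ on the matched part
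of $I_\pi$ and vanishes elsewhere. By Eqn.~\ref{eq:stat} these SRVFs do not all
vanish on any cell. So the cross-sectional mean of the aligned functions, which
is the signal estimator of \cite{swkkm}, has the same turning points as the
template. Our counts apply to it as well.

\subsection{Karcher Mean as a Partition Problem}

Fix a word $(s_1A_1,\dots,s_mA_m)$, called the {\it skeleton}, an index $k_0$
with $s_{k_0}=+$, a position $\theta_0\in(0,1)$, and a compact interval of
scales in $(0,\infty)$.

\begin{definition}
A function is $\delta$-regular if, for some scale $c$ in this interval, its word
is $(s_1a_1,\dots,s_ma_m)$ with $|a_k-cA_k|\le\delta$ for all $k$, or is
obtained from such a word by replacing $+a_{k_0}$ with
$(+\theta a_{k_0},-\eps,+(1-\theta)a_{k_0})$, where $0<\eps\le\delta$ and
$|\theta-\theta_0|\le\delta$.
\end{definition}

From now on $C$ denotes a positive constant that may change from line to line.
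It depends on neither $n$ nor the sample, and in this subsection it does not
depend on $\delta$.

For a $\delta$-regular sample we write $c_i,a_{ik},\eps_i,\theta_i$ for the
parameters of $f_i$, and we abbreviate $a_i=a_{ik_0}$. Let ${\cal R}$ be the
set of $i$ for which $f_i$ has the extra dip. For $B\subset{\cal R}$ define
$$
u_B=\frac1n\sum_{i\in B}\sqrt{a_i}\,\big(\sqrt{\theta_i},\sqrt{1-\theta_i}\big)\in\real^2,
\qquad \beta_B=\frac1n\sum_{i\in B}\sqrt{\eps_i},
$$
and let $\psi_B\in(0,\pi/2)$ be the polar angle of $u_B$. For a partition
${\cal P}$ of ${\cal R}$ put
\begin{equation}\label{eq:Phi}
r({\cal P})=\frac1n\sum_{i\notin{\cal R}}\sqrt{a_i}+\sum_{B\in{\cal P}}|u_B|,
\qquad
\Phi({\cal P})=r({\cal P})^2+\sum_{B\in{\cal P}}\beta_B^2 .
\end{equation}
The first term of $\Phi$ favors fine partitions and the second favors coarse
ones.

\begin{theorem}\label{th:partition}
There is a $\delta>0$, independent of $n$, such that the Karcher means of any
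$\delta$-regular sample are exactly the following templates. Choose a partition
${\cal P}$ that maximizes $\Phi$. For $k\ne k_0$, give the $k$th piece of the
skeleton the size $(\frac1n\sum_i\sqrt{a_{ik}})^2$. Replace the remaining piece
by a total rise $r({\cal P})^2$ which, for each $B\in{\cal P}$, is interrupted
by one dip of depth $\beta_B^2$ at position $\cos^2\psi_B$. These positions are
distinct.
\end{theorem}
{\bf Proof:} If all $f_i$ are monotone, the claim is immediate from
Eqn.~\ref{eq:J}. Otherwise let $\mu$ be a Karcher mean, with optimal matchings.
We first show that the skeleton is aligned exactly. Below, $o(1)$ tends to zero
with $\delta$, uniformly in the sample and in $n$.

Let $q_0$ be an SRVF of the skeleton and $\bar s=\frac1n\sum_i\sqrt{c_i}$.
Deleting the dip and aligning piece by piece gives
$d([q_i],[\sqrt{c_i}q_0])\le C\sqrt\delta$. Since
$0\le J(\mu)\le C\sqrt T-T$, we have $T\le C$. As a function of $q$, the score
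$\rho$ is positively homogeneous and $\sqrt T$-Lipschitz. Hence, for all
templates $\mu'$ of bounded total variation,
$$J(\mu')=\bar s^2\|q_0\|^2-d([\mu'],[\bar sq_0])^2+o(1).$$
It follows that $d([\mu],[\bar sq_0])=o(1)$. With $r_i=\bar s/\sqrt{c_i}$, and
with sums over the pieces of $f_i$, Lemma \ref{lem:match} now gives
$$
\sum_\pi\big(\sqrt{M_\pi}-r_i\sqrt{a_\pi}\big)^2+\Big(T-\sum_\pi M_\pi\Big)
=d([\mu],[r_iq_i])^2=o(1).
$$
So $M_\pi$ and $|I_\pi|$ are both $r_i^2a_\pi+o(1)$. The $k$th skeleton turning
point of every $f_i$ therefore has its image at
$\bar s^2(A_1+\dots+A_k)+o(1)$, and both ends of every extra dip have their
images at $\bar s^2(A_1+\dots+A_{k_0-1}+\theta_0A_{k_0})+o(1)$. Suppose that
the $k$th skeleton turning points of two functions had different images. The
template would have a turning point of the opposite kind between them, and for
small $\delta$ this contradicts Theorem \ref{th:structure}.

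Thus $[0,T]$ splits into $m$ intervals, common to all the functions, and $J$
splits into $m$ terms that can be optimized separately. For $k\ne k_0$ the
template is monotone on the $k$th interval. Its size $M$ maximizes
$\frac2n\sum_i\sqrt{a_{ik}M}-M$, which gives the stated value.

On the remaining interval, the template is described by its rise $X$ and a
finite sum $\nu=\sum_jb_j\delta_{z_j}$ of point masses, meaning that a dip of
depth $b_j$ occurs after rise $z_jX$. The dip of $f_i$ is matched to the atoms
in an interval $[x_i,y_i]$, and its matched mass is $M_i=\nu([x_i,y_i])$. By
Theorem \ref{th:structure}, $x_i$ and $y_i$ are atoms and every atom is some
$x_i$. By the previous paragraph, $1/C\le X\le C$ and $z_j=\theta_0+o(1)$. Put
$$L_i(x)=\sqrt{a_iX\theta_i\,x},\qquad R_i(y)=\sqrt{a_iX(1-\theta_i)(1-y)}.$$
The term of $J$ for this interval is
\begin{equation}\label{eq:J0}
J_0=\frac2n\sum_{i\notin{\cal R}}\sqrt{a_iX}
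+\frac2n\sum_{i\in{\cal R}}\Big(L_i(x_i)+R_i(y_i)+\sqrt{\eps_iM_i}\Big)-X-\sum_jb_j .
\end{equation}
Every choice of $X$, $\nu$ and intervals $[x_i,y_i]\subset[0,1]$ describes a
template with matchings, so $J_0$ is maximal among all such choices. The key
step is the following.

\begin{lemma}\label{lem:single}
If $\delta$ is small enough, independently of $n$, then $x_i=y_i$ for every
$i\in{\cal R}$.
\end{lemma}

By this lemma the atoms define a partition ${\cal P}$ of ${\cal R}$, and
$$
J_0=2\sqrt X\Big(\frac1n\sum_{i\notin{\cal R}}\sqrt{a_i}
+\sum_Bu_B\cdot\big(\sqrt{z_B},\sqrt{1-z_B}\big)\Big)-X
+\sum_B\big(2\beta_B\sqrt{b_B}-b_B\big).
$$
This is at most $\Phi({\cal P})$, with equality exactly when
$z_B=\cos^2\psi_B$, $X=r({\cal P})^2$ and $b_B=\beta_B^2$. Conversely, for any
partition these choices give $J_0\ge\Phi({\cal P})$, and the inequality is
strict if two of the positions coincide. Hence $\max J_0=\max\Phi$, and the
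theorem follows. $\Box$

\begin{corollary}
Fix an alternating pattern of $m$ signs. If $m\le2$, every Karcher mean of
functions with this pattern has the same pattern. If $m\ge3$, then for every
$n$ there are $n$ functions with this pattern whose Karcher mean is unique and
has $m+2(n-1)$ pieces.
\end{corollary}
{\bf Proof:} The case $m=1$ is clear from Eqn.~\ref{eq:J}. For $m=2$ the
turning points of the mean are all of one kind, so there is only one. For
$m\ge3$, after a change of sign if necessary, take a skeleton with $m-2$ pieces
and give the $n$ functions dips at distinct positions. By the strict triangle
inequality, the partition into singletons is the only maximizer of $r$. It is
then the only maximizer of $\Phi$ once the depths are small enough. $\Box$

\subsection{Number and Depths of the Dips}

The number of blocks depends on how common shallow dips are. Fix $\kappa>0$ and
put
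$$
v_n=n^{-1/(2+\kappa)},\qquad K_n=nv_n=v_n^{-(1+\kappa)},\qquad
\eta=\frac{4+3\kappa}{2+2\kappa}\in(1,2).
$$
We use two conditions on the sample, with a constant $C_0$.
\begin{itemize}
\item[(C1)] For every $v\ge v_n$, at most $C_0nv$ indices $i\in{\cal R}$ have
$\eps_i\le v^\kappa$.
\item[(C2)] For every $v\in[v_n,1]$ there is a set $D_v$ of at least $nv/C_0$
indices whose dips have depths in $[v^\kappa/C_0,\,C_0v^\kappa]$ and positions
that are pairwise at least $1/(C_0nv)$ apart.
\end{itemize}

\begin{theorem}\label{th:count}
In the setting of Theorem \ref{th:partition}, assume (C1) and (C2). Then the
number $K$ of extra dips of any Karcher mean satisfies $K_n/C\le K\le CK_n$.
Their depths $b_{(1)}\ge b_{(2)}\ge\cdots$ satisfy
$$
k^{-2\eta}/C\le b_{(k)}\le Ck^{-2\eta}\qquad\mbox{for } 1\le k\le K_n/C .
$$
\end{theorem}
{\bf Proof:} Let ${\cal P}$ be the maximizing partition. Write
$\beta_{(k)}=\sqrt{b_{(k)}}$, with $\beta_{(k)}=0$ for $k>K$. For a block $B$
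put $p_B=|B|/n$ and $t_B=\beta_B/\sqrt{p_B}$.

{\it Upper bounds.} Two vectors $u,u'$ at an angle $\Delta$ satisfy
$$
|u|+|u'|-|u+u'|=\frac{2|u||u'|(1-\cos\Delta)}{|u|+|u'|+|u+u'|}
\le\sqrt{|u||u'|}\,\Delta^2 .
$$
Also $|u_B|\le Cp_B$ and $r({\cal P})\le C$. So merging two blocks $B,B'$
lowers the first term of $\Phi$ by at most
$C\sqrt{p_Bp_{B'}}(\psi_B-\psi_{B'})^2$. It raises the second term by
$2\beta_B\beta_{B'}$. By optimality,
\begin{equation}\label{eq:merge}
t_Bt_{B'}\le C(\psi_B-\psi_{B'})^2 .
\end{equation}
Fix $v\in[v_n,1]$ and call a block {\it light} if $t_B<v^{1+\kappa}$. By
Eqn.~\ref{eq:merge}, the angles of the other blocks are at least
$v^{1+\kappa}/C$ apart, so there are at most $Cv^{-(1+\kappa)}$ of them. Note
that the average of $\sqrt{\eps_i}$ over $B$ is
$$\beta_B/p_B=t_B/\sqrt{p_B}=t_B^2/\beta_B .$$

First take $v=v_n$. Since $p_B\ge1/n$, the average over a light block is at
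most $v_n^{1+\kappa}\sqrt n=v_n^{\kappa/2}$. So each light block contains an
index with $\eps_i\le v_n^\kappa$, and (C1) gives $K\le CK_n$.

For general $v$, consider the light blocks with
$\beta_B\ge v^{(1+\kappa)\eta}=v^{2+3\kappa/2}$. Their averages are at most
$v^{\kappa/2}$, so at least half of the members of each have
$\eps_i\le4v^\kappa$. By (C1), these blocks have $\sum p_B\le Cv$, and hence
$\sum\beta_B\le Cv^{1+\kappa/2}$. There are therefore at most
$Cv^{-(1+\kappa)}$ of them. Altogether, at most $Cv^{-(1+\kappa)}$ blocks have
$\beta_B\ge v^{(1+\kappa)\eta}$. Together with $K\le CK_n$ and
$\beta_{(1)}\le C$, this gives
\begin{equation}\label{eq:upper}
\beta_{(k)}\le Ck^{-\eta}\qquad\mbox{for all }k\ge1 .
\end{equation}

{\it Lower bounds.} Let $\omega\in(0,1)$ be a small constant and let
$1\le k\le\omega K_n$. Define $v\in[v_n,1]$ by $k=\omega v^{-(1+\kappa)}$, and
note that $k\le\omega nv$. By Lemma \ref{lem:near}, the members of $D_v$ in a
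block $B$ have positions within $Cv^{\kappa/4}\beta_B^{1/2}$ of $z_B$. Their
positions are separated, and $1-\eta/2=\kappa/(4+4\kappa)$. So by
Eqn.~\ref{eq:upper}, the number of members of $D_v$ in the $k$ deepest blocks
is at most
$$
\sum_{j\le k}\big(1+Cnv\cdot v^{\kappa/4}j^{-\eta/2}\big)
\le k+Cnv\cdot v^{\kappa/4}k^{1-\eta/2}
\le\big(\omega+C\omega^{1-\eta/2}\big)nv .
$$
Fix $\omega$ so that this is at most $nv/(2C_0)$. Then half of $D_v$ lies in
the remaining blocks. Since $1+\kappa/2=(1+\kappa)(\eta-1)$, we get
$$\sum_{j>k}\beta_{(j)}\ge v^{1+\kappa/2}/C\ge k^{1-\eta}/C .$$
By Eqn.~\ref{eq:upper}, the terms with $j>Lk$ contribute at most
$C(Lk)^{1-\eta}$. This is at most half of the lower bound if the integer $L$ is
a large constant. Hence $Lk\beta_{(k)}\ge k^{1-\eta}/C$, which is the lower
bound on the depths. In particular $K\ge\lfloor\omega K_n\rfloor$. Also
$K\ge1$ by (C2), so $K\ge K_n/C$. $\Box$

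\section{Signal Estimation Under Smooth Noise}

We now consider i.i.d.\ observations
\begin{equation}\label{eq:model}
f_i=c_i(g\circ\gamma_i)+e_i ,
\end{equation}
where $g$ and $\gamma_i\in\Gamma$ are of class $C^3$, $c_i>0$ has finite mean,
and $e_i$ is independent of $(c_i,\gamma_i)$. Let $Q$ be a centered Gaussian
law on $C^3[0,1]$ with full support. The noise has the law $Q_\sigma$, which is
$Q$ conditioned on $\|e\|_{C^3}<\sigma$. It has mean zero, and $Q_\infty=Q$.
For example, $Q$ may have the covariance $a\exp(-(s-t)^2/\ell^2)$ with any
$a,\ell>0$, in which case the noise is real analytic.

We use two standard facts \cite{bogachev}. The support of $Q$ is the closure of
its Cameron-Martin space. For every nonzero $\phi$ in that space, a sample from
$Q$ can be written as $e=\xi\phi+e'$, where $\xi$ is a nondegenerate normal
variable independent of $e'$. Since $Q$ has full support, we may therefore
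write
\begin{equation}\label{eq:split}
e=\xi\phi+e'\qquad\mbox{with }\dot\phi\ge1\mbox{ on }[0,1].
\end{equation}

\begin{definition}
Let $h\in C^3$ have nonzero derivative at $0$ and $1$. It is nondegenerate if
all zeros of $\dot h$ are simple. It has one shoulder if there is a point $t_*$
with $\dot h(t_*)=\ddot h(t_*)=0<h^{(3)}(t_*)$, and all other zeros of $\dot h$
are simple.
\end{definition}
A shoulder on a falling piece is covered by a change of sign.

Let $h$ have one shoulder, and fix a small closed interval $I$ around $t_*$.
For $f$ near $h$ in $C^3$, the derivative $\dot f$ is uniformly convex on $I$
and positive at its ends, and the zeros outside $I$ remain simple. Put
$\chi(f)=\max_I(-\dot f)$. If $\chi(f)\le0$, then $f$ has the sign pattern of
$h$. If $\chi(f)>0$, then $\dot f$ is negative on a subinterval of $I$ whose
length has order $\sqrt{\chi(f)}$. So $f$ has one extra dip, with depth
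\begin{equation}\label{eq:fold}
\chi(f)^{3/2}/C\le\eps(f)\le C\chi(f)^{3/2}.
\end{equation}
Let $\theta(f)$ be its position. As $f\to h$, this tends to the fraction
$\theta(h)$ of the rising piece that precedes the shoulder.

\begin{lemma}\label{lem:fold}
Let $F_*$ lie in the support of $c_1(g\circ\gamma_1)$ in $C^3$. Let $f_*$ have
one shoulder, with $\|f_*-F_*\|_{C^3}<\sigma\le\infty$. Let ${\cal N}$ be a
small neighborhood of $f_*$, and define $\chi$ and $\theta$ on it as above.
Then there are $v_0>0$ and an open interval $\Theta\ni\theta(f_*)$ such that
\begin{equation}\label{eq:density}
P\big(f_1\in{\cal N},\ (\chi(f_1),\theta(f_1))\in A\big)\ge|A|/C
\quad\mbox{for all Borel } A\subset(0,v_0]\times\Theta .
\end{equation}
Moreover, almost surely for all large $n$, there are sets
$D_v\subset\{i\le n:f_i\in{\cal N}\}$ as in (C2), with $\kappa=3/2$ and a
nonrandom $C_0$, for every $v\in[n^{-3/4},1]$.
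\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:shoulder}
Assume that $c_i$, $1/c_i$, $\|\gamma_i\|_{C^3}$ and $\|\gamma_i^{-1}\|_{C^3}$
are bounded by a constant.
\begin{itemize}
\item[(a)] If $g$ is nondegenerate and $\sigma$ is small enough, then for every
$n$ the Karcher mean has exactly $N(g)$ peaks.
\item[(b)] Let $h$ have one shoulder. For every small enough $\sigma>0$ there
is a $C^3$ neighborhood of $h$ such that the following holds for each $g$ in
it. Every observation has $N(h)$ or $N(h)+1$ peaks. There is a nonrandom $C$
such that, almost surely for all large $n$, every Karcher mean $\mu_n$ of
$f_1,\dots,f_n$ satisfies
$$n^{5/7}/C\le N(\mu_n)\le Cn^{5/7},$$
and the depths of its extra dips satisfy
$$k^{-17/5}/C\le b_{(k)}\le Ck^{-17/5}\qquad\mbox{for }1\le k\le n^{5/7}/C.$$
\end{itemize}
\end{theorem}
{\bf Proof:} The word of $f_i$ is $c_i$ times the word of
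$\hat f_i=g+(e_i\circ\gamma_i^{-1})/c_i$, and
$\|\hat f_i-g\|_{C^3}\le C\sigma$ with $C$ independent of $\sigma$.

In case (a), after a change of sign if necessary, the sample is
$\delta$-regular with the word of $g$ as skeleton and with ${\cal R}$ empty.
The claim follows from Theorem \ref{th:partition}.

In case (b), require $\|g-h\|_{C^3}\le\sigma$. For small $\sigma$ the sample is
then $\delta$-regular, with the word of $h$ as skeleton and
$\theta_0=\theta(h)$. For $\kappa=3/2$ we have $K_n=n^{5/7}$ and $2\eta=17/5$.
By Theorem \ref{th:count}, it remains to check (C1) and (C2).

For (C1), first let $e_i$ have the law $Q$, and use Eqn.~\ref{eq:split}. Given
$(c_i,\gamma_i,e')$, the quantity $\chi(\hat f_i)$ decreases in $\xi$ at a rate
of at least $1/C$. Hence $P(0<\chi(\hat f_i)\le v)\le Cv$. Passing to
$Q_\sigma$ multiplies this bound by a constant. By Eqn.~\ref{eq:fold},
$P(i\in{\cal R},\,\eps_i\le v^{3/2})\le Cv$. By the Chernoff bound, the count in
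(C1) exceeds $2Cnv$ with probability at most $\exp(-Cnv/3)$. Since
$nv\ge n^{5/7}$, a union bound over dyadic $v$ and the Borel-Cantelli lemma
give (C1).

For (C2), fix $(c_*,\gamma_*)$ in the support of $(c_1,\gamma_1)$. Put
$F_*=c_*(g\circ\gamma_*)$ and $f_*=c_*(h\circ\gamma_*)$. Then $f_*$ has one
shoulder, and $\|f_*-F_*\|_{C^3}<\sigma$ when $g$ is close enough to $h$. Now
apply Lemma \ref{lem:fold}. $\Box$\\

Part (b) holds on an open set of signals, so $g$ need not have an exact
shoulder. The lower bound on $b_{(k)}$ does not depend on $n$, so the extra
peaks do not fade as data accumulate. Untruncated noise can produce a shoulder
from any signal, and this leads to a general result.

\begin{theorem}\label{th:gauss}
In Eqn.~\ref{eq:model} let $g\in C^3$ be arbitrary, and let the noise have the
law $Q$.
\begin{itemize}
\item[(a)] Almost surely for all large $n$, every local Karcher mean of
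$f_1,\dots,f_n$ has at least $n^{1/3}/C$ peaks.
\item[(b)] Every local minimizer of the population cost $E\,d([\mu],[q_1])^2$ is
nonconstant and, at unit speed, is monotone on no interval. In particular, it
is not the orbit of any $C^1$ function.
\end{itemize}
\end{theorem}
{\bf Proof:} By Eqn.~\ref{eq:split}, $\dot f_i/\dot\phi$ is the sum of $\xi$ and
a $C^2$ function independent of $\xi$. By Sard's theorem its zeros are almost
surely simple, so $f_i$ is piecewise monotone. We apply Lemma \ref{lem:fold} to
a multiple $f_*$ of $(t-t_*)^3$ with total rise one. By the choice of
$t_*\in(0,1)$, the position $\theta(f_*)$ can be any number in $(0,1)$. The
observations supplied by the lemma have words
$(+\theta a,-\eps,+(1-\theta)a)$ with $1/2\le a\le2$. The lemma also applies to
the functions $-f_i$, so we may exchange rises and falls.

(a) By Theorem \ref{th:structure} the template is piecewise monotone. We may
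assume that its total rise $X$ is at least its total fall. Describe its $K$
falling pieces by an atomic measure $\nu$ on $[0,1]$ as in Section 3.2, so that
$\nu([0,1])\le X$. Take $v=\omega n^{-2/3}$ with a small constant $\omega$, and
let $\ell=1/(C_0nv)$ be the separation of the positions in $D_v$.

For $i\in D_v$, let $[x_i,y_i]$ be matched to the dip of $f_i$. Let $H_i$ be the
smallest closed interval centered at $\theta_i$ that contains $[x_i,y_i]$, and
let $r_i$ be its radius. By Theorem \ref{th:structure}, $H_i$ contains an atom.
By Lemma \ref{lem:near},
$$r_i^4\le Cv^{3/2}\nu(H_i)/X .$$
At most $K$ indices have $r_i<\ell/2$, since their intervals are disjoint. From
the intervals of the other indices choose a subfamily with the same union that
covers no point more than twice. The number of positions from $D_v$ in such an
interval is at most $4r_i/\ell\le Cv^{3/2}\ell^{-4}\nu(H_i)/X$. Summing,
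$$
nv/C_0\le|D_v|\le K+Cv^{3/2}(nv)^4=K+C\omega^{9/2}nv .
$$
For small $\omega$ this gives $K\ge n^{1/3}/C$. The template has at least $K-1$
peaks.

(b) A local minimizer $\mu$ locally maximizes $J(\mu)=2E\rho(f_1,\mu)-T$. If
$T=0$, inserting a rise $b$ increases $J$ by at least $\sqrt b/C-b$. So $T>0$.
Suppose that the template rises throughout an open interval. Let $X$ be the
total rise, and let $O\subset(0,1)$ be the open interval of fractions of $X$
reached on that stretch. Choose $f_*$ with $\theta_*=\theta(f_*)\in O$.

Fix a small $v>0$, and for small $b>0$ consider the event
$$f_1\in{\cal N},\qquad v/2<\chi(f_1)\le v,\qquad|\theta(f_1)-\theta_*|\le b^{1/3}.$$
Constants may now depend on $\mu$ and $v$, but not on $b$. By
Eqn.~\ref{eq:density}, the event has probability at least $b^{1/3}/C$. If $v$
was chosen small enough, Lemma \ref{lem:near} shows that on this event the dip
of $f_1$ is matched inside $O$. Its matched mass is then zero, and so
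$\rho(f_1,\mu)=\sqrt{aX}$.

Insert into the template a dip of depth $b$ at position $\theta_*$. By Lemma
\ref{lem:match}, this never decreases $\rho(f_1,\cdot)$. On our event, matching
the two dips increases it by at least
$\sqrt{\eps b}-C(\theta-\theta_*)^2\ge\sqrt b/C$ for small $b$. So $J$ increases
by at least $b^{5/6}/C-b>0$, while the template moves by at most $\sqrt b$.
This is a contradiction. Finally, a nonconstant $C^1$ function is strictly
monotone on some interval, and so is its unit-speed parametrization. $\Box$\\

Part (b) also has a consequence for registration. Almost surely, the distance
from $f_1$ to a population mean is not attained by any warping with
$\dot\gamma>0$ almost everywhere. Indeed, $(q_1,\gamma)$ would be nonzero almost
everywhere. Equality in the first step of the proof of Lemma \ref{lem:match}
would then force the mean to be monotone on each of finitely many intervals.
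Thus Assumption 2(iii-b) of \cite{cojs} cannot hold in this model, however
small the noise variance is.

\section{Discussion}

We have shown that the Fisher-Rao Karcher mean keeps every turning point of
every observation, and that it merges small features only when they lie very
close together. Near a shoulder this makes the mean the solution of a partition
problem, whose optimal partitions have order $n^{5/7}$ blocks. Most of the
extra dips are very shallow, and the mean stays close to the signal in elastic
distance. Its number of peaks, however, estimates neither the number of peaks
of the signal nor that of any individual.

Our results concern exact minimizers on ${\cal S}$. A template computed on a
fixed grid has a bounded number of peaks, and we have not analyzed that
approximation. Two questions remain open. (1) For untruncated Gaussian noise we
prove only the lower bound $n^{1/3}$. We expect the order $n^{5/7}$ for global
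minimizers there too, but small pieces can then be adjacent, and Theorem
\ref{th:partition} does not apply. (2) The merging argument uses global
optimality, so local Karcher means may follow a different law.

\appendix

\section{Proofs of Lemmas \ref{lem:match} and \ref{lem:near}}

{\bf Proof of Lemma \ref{lem:match}}: A warping of $f$ onto $[0,T]$ places its
turning points at some times $t_k$. On $[t_{k-1},t_k]$ the warped SRVF has sign
$s_k$ and squared norm $a_k$. By the Cauchy-Schwarz inequality, its inner
product with $\mu$ there is at most $\sqrt{a_kM_k}$.

Conversely, take a matching. Define $\tilde q=\sqrt{a_k/M_k}\,\mu$ on
$\{t\in I_k:\mu(t)=s_k\}$, and $\tilde q=0$ elsewhere. If $M_k=0$, insert at
$t_k$ an interval on which $\mu=0$, and let $\tilde q$ traverse the $k$th piece
there. This leaves $[\mu]$ unchanged. The SRVF $\tilde q$ has the word of $f$,
so it represents $[q]$, and
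$\langle\tilde q,\mu\rangle=\sum_k\sqrt{a_kM_k}$. The maximum exists because
this sum is continuous in $(t_k)$. $\Box$\\

\noindent
{\bf Proof of Lemma \ref{lem:near}}: The three pieces contribute
$$\sqrt{aX}\Big(\sqrt{\theta x}+\sqrt{(1-\theta)(1-y)}\Big)+\sqrt{\eps M}.$$
Matching the dip to a single point after rise $\theta X$ would give
$\sqrt{aX}$. So for $w\in[x,y]$,
$$1-\sqrt{\theta w}-\sqrt{(1-\theta)(1-w)}\le\sqrt{\eps M/(aX)} .$$
With $\theta=\cos^2\varphi$ and $w=\cos^2\psi$, the left side is
$1-\cos(\varphi-\psi)$. The claim follows because
$(\theta-w)^2=\sin^2(\varphi+\psi)\sin^2(\varphi-\psi)\le2(1-\cos(\varphi-\psi))$.
$\Box$

\section{Proofs of Lemmas \ref{lem:single} and \ref{lem:fold}}

{\bf Proof of Lemma \ref{lem:single}}: All $x_i,y_i,\theta_i$ lie in a small
fixed interval around $\theta_0$. On this interval $L_i'$ and $-R_i'$ lie in
$[1/C,C]$, and $|L_i''|,|R_i''|\le C$. Also
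$L_i'(\theta_i)+R_i'(\theta_i)=0$. No constant below depends on $\delta$.

Suppose that $\bigcup_i[x_i,y_i]$ has a connected component $H$ of length
$W>0$. Let $G$ be the set of $i$ with $[x_i,y_i]\subset H$. We will compare the
mean with three alternatives: $H$ is collapsed to a point, $H$ is slightly
dilated, or one interval is shortened.

We first record a consequence of Eqn.~\ref{eq:stat}. For any interval
$I\subset H$, it gives
$$\nu(I)=\frac1n\sum_{i\in G}\sqrt{\eps_i/M_i}\;\nu(I\cap[x_i,y_i]).$$
Since $\nu(I\cap[x_i,y_i])\le\sqrt{\nu(I)M_i}$, we obtain
\begin{equation}\label{eq:mass}
\sqrt{\nu(I)}\le\beta_{G(I)},\qquad G(I)=\{i\in G:[x_i,y_i]\cap I\ne\emptyset\}.
\end{equation}

{\it Collapsing.} Let $z\in H$ be a median of $\nu$ restricted to $H$. Let $G_1$
be the set of $i\in G$ with $z\notin[x_i,y_i]$, and let $G_2=G\setminus G_1$.
For $i\in G_1$ we have $M_i\le\nu(H)/2$. Move all atoms and intervals in $H$ by
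the map $x\mapsto z+s(x-z)$, and put
$$U(s)=\frac2n\sum_{i\in G}\Big(L_i\big(z+s(x_i-z)\big)+R_i\big(z+s(y_i-z)\big)\Big).$$
The other components are at a positive distance from $H$. So for $s$ near $1$,
on either side, only the term $U(s)$ of $J_0$ changes. Hence $U'(1)=0$. Since
$|U''|\le CW^2$ on $[0,1]$, it follows that $U(1)-U(0)\le CW^2$.

The dips in $H$ contribute to $J_0$ the amount
$$
\frac2n\sum_{i\in G}\sqrt{\eps_iM_i}-\nu(H)
\le2\sqrt{\nu(H)}\big(\beta_G-\tfrac14\beta_{G_1}\big)-\nu(H)
\le\big(\beta_G-\tfrac14\beta_{G_1}\big)^2 .
$$
At $s=0$ we can replace them by one atom of mass $\beta_G^2$, which contributes
$\beta_G^2$. The gain is at least $\beta_G\beta_{G_1}/4$. By optimality,
\begin{equation}\label{eq:collapse}
\beta_G\beta_{G_1}\le CW^2,\qquad\mbox{and so}\qquad\beta_{G_1}\le CW .
\end{equation}

{\it Dilating.} The equation $U'(1)=0$ says that the numbers
$$L_i'(x_i)(x_i-z)+R_i'(y_i)(y_i-z),\qquad i\in G,$$
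have sum zero. For $i\in G_2$ this number is at most $-(y_i-x_i)/C$. For
$i\in G_1$ it is at most $W|L_i'(x_i)+R_i'(y_i)|$, because
$R_i'(y_i)(y_i-x_i)\le0$. By Lemma \ref{lem:near} and Eqn.~\ref{eq:mass},
$$
|L_i'(x_i)+R_i'(y_i)|\le C\big(|x_i-\theta_i|+|y_i-\theta_i|\big)
\le C(\eps_iM_i)^{1/4}\le C\big(\sqrt{\eps_i}\,\beta_G\big)^{1/2}.
$$
The Cauchy-Schwarz inequality and Eqn.~\ref{eq:collapse} now give
\begin{equation}\label{eq:dilate}
\frac1n\sum_{i\in G_2}(y_i-x_i)\le CW\big(\beta_{G_1}\beta_G\big)^{1/2}\le CW^2 .
\end{equation}

{\it Shortening.} One endpoint $z^*$ of $H$ is at distance at least $W/2$ from
$z$. By symmetry, assume that it is the right endpoint. Put $w_0=z^*-W/4$ and
$G_3=\{i\in G:y_i>w_0\}$. Each $i\in G_2\cap G_3$ has $y_i-x_i\ge W/4$, so by
Eqn.~\ref{eq:dilate} there are at most $CWn$ such indices. With
Eqn.~\ref{eq:collapse} and $\eps_i\le1$, this gives $\beta_{G_3}\le CW$.

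Define $w_{k+1}=\max\{y_i:i\in G,\ x_i\le w_k\}$. Since $H$ is a connected union
of finitely many closed intervals, the $w_k$ increase strictly until they reach
$z^*$. Let $H_k=(w_k,w_{k+1}]$, and let $i$ attain the maximum that defines
$w_{k+1}$. Shortening $[x_i,y_i]$ to $[x_i,w_k]$ raises $R_i$ by at least
$|H_k|/C$, and lowers $\sqrt{\eps_iM_i}$ by at most $\sqrt{\delta\nu(H_k)}$. By
optimality and Eqn.~\ref{eq:mass},
$$|H_k|\le C\sqrt\delta\,\beta_{G(H_k)} .$$
If $[x_j,y_j]$ meets $H_k$, then $j\in G_3$ and $x_j\le w_{k+1}$, so that
$y_j\le w_{k+2}$. Hence each index belongs to at most two of the sets
$G(H_k)$. Summing over $k$,
$$W/4\le C\sqrt\delta\,\beta_{G_3}\le C\sqrt\delta\,W .$$
This is impossible for small $\delta$. $\Box$\\

\noindent
{\bf Proof of Lemma \ref{lem:fold}}: We first extend $\Psi=(\chi,\theta)$ to a
$C^1$ map on ${\cal N}$. Let $\tau(f)$ be the zero of $\ddot f$ near the
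shoulder. By the implicit function theorem it is a $C^1$ function of $f$. We
have $\chi(f)=-\dot f(\tau)$, with derivative $\phi\mapsto-\dot\phi(\tau)$. Let
$t_0<t_3$ be the ends of the rising piece that contains the shoulder. Let
$t_1<t_2$ be the ends of the dip if $\chi>0$, and put $t_1=t_2=\tau$ otherwise.
Define
$$\theta(f)=\frac{f(t_1)-f(t_0)}{f(t_1)-f(t_0)+f(t_3)-f(t_2)} .$$
For $j=0,3$, the point $t_j$ is a simple zero of $\dot f$ or an end of $[0,1]$,
so $f\mapsto f(t_j)$ has derivative $\phi\mapsto\phi(t_j)$. For $j=1,2$, the map
$f\mapsto f(t_j)$ is continuous. Its derivative is $\phi(t_j)$ where $\chi>0$,
and $\phi(\tau)-\chi\,D\tau(\phi)$ where $\chi<0$. These have the same limit on
the $C^1$ hypersurface $\chi=0$. Hence $\Psi$ is $C^1$.

At $f_*$, the functional $D\theta$ is a nonzero combination of the values of
$\phi$ at three points, while $D\chi(\phi)=-\dot\phi(\tau)$. The two are
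linearly independent. Since $Q$ has full support, $\xi=D\Psi(f_*)e$ is a
nondegenerate normal vector in $\real^2$ under $Q$. Gaussian regression gives
$e=\xi_1\phi_1+\xi_2\phi_2+e'$, where $e'$ is a continuous linear function of
$e$ independent of $\xi$, and $D\Psi(f_*)$ maps $\phi_1,\phi_2$ to the standard
basis. Let $(\xi_*,e'_*)$ be the components of $f_*-F_*$, and write
$F=c_1(g\circ\gamma_1)$.

Choose a small disk around $\xi_*$, and then a small neighborhood of
$(F_*,e'_*)$. The pair $(F,e')$ lies in this neighborhood with positive
probability. On that event, and for $\xi$ in the disk, we have
$F+e\in{\cal N}$ and $\|e\|_{C^3}<\sigma$. Moreover, the map
$\xi\mapsto\Psi(F+e)$ has derivative uniformly close to the identity, and its
value at $\xi_*$ is as close to $\Psi(f_*)=(0,\theta(f_*))$ as we wish. It is
therefore a diffeomorphism, with Jacobian at most $2$, whose image contains a
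fixed rectangle $[-v_0,v_0]\times\Theta$. The density of $\xi$ is bounded below
on the disk. This proves Eqn.~\ref{eq:density} under $Q$, by means of an event
on which $\|e\|_{C^3}<\sigma$. So it also holds under $Q_\sigma$.

Now let $v\in[n^{-3/4},1]$ be dyadic and put $L=\lceil nv\rceil$. Choose $L$
subintervals of $\Theta$ of length $|\Theta|/(2L)$, separated by gaps of the
same length. Their products with $(v_0v/2,v_0v]$ are $L$ disjoint boxes. By
Eqn.~\ref{eq:density}, each observation falls in each box with probability at
least $1/(Cn)$. If at most $\omega L$ boxes are occupied, then some
$L-\lfloor\omega L\rfloor$ boxes are all empty. This has probability at most
$$\binom{L}{\lfloor\omega L\rfloor}e^{-(1-\omega)L/C}\le e^{-L/(2C)}$$
when $\omega$ is a small constant. Since $L\ge n^{1/4}$, these bounds are
summable over dyadic $v$ and over $n$. So almost surely, for all large $n$, we
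can form $D_v$ by taking one index from each occupied box. The depths are as
required by Eqn.~\ref{eq:fold}. For other $v$, use the next dyadic value and
enlarge $C_0$. $\Box$

\end{document}
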